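# Estimating Confounding Strength for Arbitrary Causal Effects from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounding strength quantifies how far a regression vector is from the causal effect. Existing high-dimensional estimators require the causal effect to be generically oriented, and they fail for whitened features. We show that both restrictions disappear when the hidden confounders are independent and non-Gaussian. We consider $d$ features generated by proportionally more confounders, whose number, distributions and loadings are all unknown. We construct an estimator that is consistent for every causal effect once the sample size satisfies $n\ge Cd$, with an error that is optimal up to a factor $\sqrt{\log d}$. Conversely, for $n\le cd$ no method can reliably distinguish a purely confounded model from an unconfounded one. The proofs also show that overcomplete independent component analysis with $O(d)$ sources needs only $O(d)$ samples, and they give a central limit theorem in relative entropy for randomly rotated data matrices.

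## 1 Introduction

When features $x\in\mathbb R^d$ and a target $y$ share hidden causes, the regression of $y$ on $x$ does not describe the effect of intervening on $x$. The causal effect itself is then out of reach of observational data. One can still ask how large the discrepancy is. Janzing and Schölkopf (2018a) call its relative size the confounding strength.

Janzing and Schölkopf (2018b) estimate confounding strength from the alignment of the regression vector with the small eigendirections of the feature covariance. Rendsburg, Vankadara, Ghoshdastidar and von Luxburg (2022) make this approach consistent when the sample size $n$, the dimension $d$ and the number of confounders $l$ grow proportionally. Their guarantee assumes that the effect of the confounders on $y$ is isotropic, that the causal effect is isotropic too, and that the covariance spectrum is not degenerate.

The second assumption constrains the very object under investigation. For example, suppose that a health outcome is caused by differences between strongly correlated measurements, such as systolic and diastolic blood pressure. The causal effect then lies in directions of small variance, and a spectral estimator reports confounding where there is none. For Gaussian confounders this cannot be repaired, because every observational distribution is also generated by an unconfounded model.

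In this paper, we keep the model and the proportional regime, but let the confounders be independent and non-Gaussian. Our starting point is a quantity that Rendsburg et al. (2022) treat as a nuisance. If $l>d$, part of the confounders' effect is invisible to linear regression and ends up in the residual. Isotropy ties the size of this part to the size of the regression bias, whatever the causal effect is. To use this relation, one must count the confounders and separate their contribution to the residual from ordinary noise. Both tasks concern an overcomplete independent component analysis (ICA) with order $d^2$ unknown parameters, in a regime where even the sample covariance matrix is inconsistent. We make the following contributions:

- We construct an estimator with error $O_P(d^{-1/2}+\sqrt{\log d/n})$ for all $n\ge Cd$ (Theorem 13). It allows any causal effect, isotropic features, a deterministic mixing matrix, and a different unknown distribution for each confounder. The term $d^{-1/2}$ is unavoidable even with infinite data.
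- We prove that $n\le cd$ samples are insufficient, even if the covariance, the number of confounders and their distribution are known (Theorem 9). The sample complexity is therefore linear in $d$.
- The general estimator uses exhaustive search. For confounders with a common nonzero excess kurtosis and evenly spread loadings, we give a polynomial-time estimator that is consistent whenever $n/d\to\infty$ (Theorem 14).

Section 2 reviews related work, and Section 3 sets up the model and the basic tools. Section 4 contains the lower bound and Section 5 the estimators. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Related work

Spectral methods for confounding are due to Janzing and Schölkopf (2018a,b), Liu and Chan (2018) and Rendsburg et al. (2022). Janzing (2019) and Vankadara et al. (2022) connect confounding strength to the regularization that causal learning needs. The estimators in this line of work use second moments, so they have to restrict the causal effect. In sensitivity analysis, the variance that unobserved variables would explain is supplied by the user (Oster, 2019). We estimate its analogue from the data.

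Non-Gaussianity is a classical route to identifiability, both in overcomplete ICA (Eriksson and Koivunen, 2004) and in causal models with latent variables (Hoyer et al., 2008; Salehkaleybar et al., 2020). Schultheiss et al. (2024) use higher moments to test for confounding. Goyal et al. (2014) and Anandkumar et al. (2015) solve overcomplete ICA with polynomially many samples, and our condition on the mixing matrix is of the Khatri–Rao type used by the former. For square mixing matrices, Auddy and Yuan (2025) show that the sample complexity is linear in $d$, while low-degree methods need roughly $d^2$ samples. Bi et al. (2026) study such questions with several environments. The square case carries no information about confounding in our model. We know of no earlier linear bound in the overcomplete case.

Our lower bound compares a non-Gaussian data matrix with a Gaussian one. Bubeck and Ganguly (2018) prove an entropic central limit theorem for Gram matrices of $n$ samples in dimension $l$, roughly for $n^3\ll l$. We compare with the Gaussian data matrix itself and reach $n\le cl$. Barbier et al. (2025) predict a related insensitivity to the distribution of the entries in extensive-rank matrix factorization.

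Several ingredients are borrowed. Lemma 6 uses the cumulant formula of Good (1975) and medians of means (Lugosi and Mendelson, 2019). Lemma 7 is a standard resolvent computation (Bai and Silverstein, 2010). Proposition 10 is a dimension-free relative of robust uniqueness results for tensors (Bhaskara et al., 2014). Estimating a scalar through products of independent unbiased estimates is in the spirit of Kong and Valiant (2018). The lower bound combines Lindeberg's replacement method, second moments for spiked models (Perry et al., 2018), and a variant of the transport inequalities of Peyre (2018) and Liu (2020).

## 3 Preliminaries

We describe the model in Section 3.1 and collect three tools in Section 3.2.

### 3.1 The confounded causal model

Let $z\in\mathbb R^l$ have independent coordinates with mean 0 and variance 1, which we call sources. With independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$, the structural equations are
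$$x=Mz,\qquad y=x^T\beta+z^T\alpha+\varepsilon. \tag{1}$$
We observe $n$ independent copies of $(x,y)$. Write $m_1,\dots,m_l$ for the columns of $M\in\mathbb R^{d\times l}$, and set
$$\Sigma=MM^T,\quad \tau=\tfrac1d\operatorname{Tr}\Sigma^{-1},\quad \Pi=M^+M,\quad \alpha^\perp=(I-\Pi)\alpha,\quad \nu=\|\alpha^\perp\|^2 .$$

**Lemma 1 (Observational distribution).** *The population regression vector is $\tilde\beta=\beta+M^{+T}\alpha$, and $y=x^T\tilde\beta+z^T\alpha^\perp+\varepsilon$. The residual variance is $\nu+\sigma^2$.*

*Proof.* We have $z^T\Pi\alpha=x^TM^{+T}\alpha$ and $\operatorname{Cov}(x,z^T\alpha^\perp)=M\alpha^\perp=0$. ∎

**Definition 2 (Confounding strength; Janzing and Schölkopf, 2018a).**
$$\zeta=\frac{\|\tilde\beta-\beta\|^2}{\|\beta\|^2+\|\tilde\beta-\beta\|^2}.$$

**Assumption 3.** The following hold for a constant $L\ge2$.

- **(A1)** $\alpha\sim\mathcal N(0,\sigma_\alpha^2I_l/d)$ and $\sigma_\alpha,\sigma\in[0,L]$. The causal effect $\beta$ is any fixed vector with $\|\beta\|^2+\sigma_\alpha^2\ge1/L$.
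- **(A2)** $M$ is deterministic, $l\ge(1+1/L)d$, and $L^{-1}I\preceq\Sigma\preceq LI$. Moreover, $\|\sum_jb_jm_jm_j^T\|_F^2\ge\|b\|^2/L$ for all $b\in\mathbb R^l$.
- **(A3)** Each source satisfies $\mathbb Ee^{|z_j|/L}\le L$ and has Kolmogorov distance at least $1/L$ from $\mathcal N(0,1)$.

The last condition in (A2) says that the sources contribute to the covariance in linearly independent ways. It gives $\|m_j\|^4\ge1/L$ and hence $l\le L^{3/2}d$. By Lemma 17, it holds for almost all mixing matrices with orthonormal rows at any fixed ratio $l/d$, and it is preserved up to constants under well-conditioned changes of the features. If the sources are Gaussian or if $l=d$, the unconfounded model with causal effect $\tilde\beta$ and noise variance $\nu+\sigma^2$ has the same observational distribution. These two cases must therefore be excluded.

After dividing $y$ by $\sqrt d$, the scaling of Rendsburg et al. (2022) corresponds to $\sigma\to0$. We also allow noise of the same order as the signal.

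Our estimators know only $L$. Outside Section 4 and Appendix A, constants $c,C>0$ depend only on $L$. Limits and $O_P$ statements refer to $d\to\infty$ and are uniform over Assumption 3.

**Corollary 4 (Confounding strength from the residual).** *Under Assumption 3, $\|\tilde\beta\|\ge c$ with probability tending to one, and*
$$\zeta=\frac{\tau}{\|\tilde\beta\|^2}\cdot\frac{d\,\nu}{l-d}+O_P(d^{-1/2}). \tag{2}$$

*Proof.* The Gaussian quadratic forms $\|M^{+T}\alpha\|^2$ and $d\nu/(l-d)$ have means $\tau\sigma_\alpha^2$ and $\sigma_\alpha^2$, and variances $O(1/d)$. Also $\beta^TM^{+T}\alpha=O_P(\|\beta\|d^{-1/2})$. Thus both $\|\tilde\beta\|^2$ and the denominator of $\zeta$ equal $(\|\beta\|^2+\tau\sigma_\alpha^2)(1+O_P(d^{-1/2}))$, and $\|\beta\|^2+\tau\sigma_\alpha^2\ge L^{-2}$. ∎

The first factor in (2) depends only on second moments. The difficulty lies in $l$ and $\nu$.

### 3.2 Basic tools for cumulants and sample covariances

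We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The injective norm $\|T\|_{\rm inj}$ is the supremum of $\langle T,u_1\otimes\dots\otimes u_k\rangle$ over unit vectors. The $k$th cumulant tensor of $x$ is
$$T_k=\sum_j\kappa_k(z_j)\,m_j^{\otimes k},$$
where $\kappa_k$ denotes the $k$th cumulant. For $k=2p$ and matrices $H_i$, we write $T_{2p}(H_1,\dots,H_p)=\langle T_{2p},H_1\otimes\dots\otimes H_p\rangle$.

**Lemma 5 (A visible cumulant).** *There are $p_0$ and $c>0$ such that every source in (A3) satisfies $\max_{4\le p\le p_0}|\kappa_{2p}(z_j)|\ge c$.*

*Proof.* Otherwise a sequence of such sources converges, weakly and in all moments, to a variable $\xi$ with an exponential moment and $\kappa_{2p}(\xi)=0$ for all $p\ge4$. Let $\xi'$ be an independent copy. The characteristic function of $\xi-\xi'$ is analytic in a strip, so it is the exponential of a polynomial. Marcinkiewicz's theorem makes $\xi-\xi'$ Gaussian, and Cramér's theorem makes $\xi$ Gaussian (Lukacs, 1970). Weak convergence to $\mathcal N(0,1)$ implies convergence in Kolmogorov distance, contradicting (A3). ∎

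**Lemma 6 (Estimating cumulant tensors).** *Fix $k\ge2$. Let $v=Nz'$ with $\|N\|\le C$, where $z'$ has independent centered coordinates with $2k$th moments at most $C$. Let $T$ be the $k$th cumulant tensor of $v$, and suppose that $n\geq k$ samples are given.*

1. *There is an unbiased estimator $\hat T$ with $\operatorname{Var}\langle\Theta,\hat T\rangle\le C\|\Theta\|_F^2/n$ for every tensor $\Theta$.*
2. *Let $\mathcal F$ be a finite set of tensors with $n\ge C\log(d|\mathcal F|)$. With probability at least $1-1/d$, all values $\langle\Theta,T\rangle$, $\Theta\in\mathcal F$, can be estimated within $C\|\Theta\|_F\sqrt{\log(d|\mathcal F|)/n}$.*

*Proof.* Put $\omega=e^{2\pi i/k}$. Let $\hat T$ be the average of $\frac1k\operatorname{Re}(\sum_{t=1}^k\omega^tv_t)^{\otimes k}$ over disjoint groups $v_1,\dots,v_k$ of samples. Within a group, the variables $\chi_j=\sum_t\omega^tz'_{t,j}$ are independent. A cyclic shift of the samples shows that $\omega\chi_j$ has the law of $\chi_j$. Hence $\mathbb E\chi_j^a\bar\chi_j^b=0$ unless $a\equiv b\pmod k$. Since the lower moments vanish, $\mathbb E\chi_j^k$ equals the $k$th cumulant $k\kappa_k(z'_j)$. All other monomials of degree $k$ in $\chi$ have mean zero, so $\hat T$ is unbiased.

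Two distinct monomials of degree $k$ have congruent exponents only if they are pure powers of different variables, in which case they are independent. All these monomials are therefore uncorrelated, with bounded variances. The squared coefficients of $\langle\Theta,(N\chi)^{\otimes k}\rangle$ sum to at most $k!\|N\|^{2k}\|\Theta\|_F^2$. This proves the first claim.

For the second, take the median of $\langle\Theta,\hat T\rangle$ over $\lceil8\log(d|\mathcal F|)\rceil$ disjoint blocks. Apply Chebyshev's inequality within blocks, Hoeffding's inequality across blocks, and a union bound. ∎

Let $\hat\Sigma$ be the uncentered sample covariance, $\hat\beta$ the least squares estimator, and $Q=(1-d/n)\hat\Sigma^{+}$. The following lemma is proved in Appendix C.

**Lemma 7 (Least squares in a fixed direction).** *Let $n\ge Cd$ and condition on $\alpha$ with $\|\alpha\|\le C$. There is an event $\mathcal G$ of probability $1-O(1/n)$ on which $\|Q\|\le C$, such that for all unit vectors $u,u'$,*
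$$\mathbb E\big[1_{\mathcal G}\,(u^T(Q-\Sigma^{-1})u')^2\big]\le\frac Cn,\qquad \mathbb E\big[1_{\mathcal G}\,(u^T(\hat\beta-\tilde\beta))^2\big]\le\frac Cn .$$

## 4 Confounding is undetectable from few samples

Under confounding, the residual is uncorrelated with the features but depends on them. We show that this dependence cannot be reliably detected until $n$ is a constant multiple of $d$.

Call a source *smoothed* if it has the law of $\xi+\sqrt{2s}\,g$. Here $0<s<1/2$, the variable $\xi$ is bounded and centered with variance $1-2s$, and $g$ is an independent standard Gaussian. Smoothed sources satisfy (A3) for some $L$, and their laws are weakly dense among standardized laws. In this section, constants may depend on the source law, on $q$ below, and on the limit of $l/d$.

**Theorem 8 (A rotated sample is nearly Gaussian).** *Let $Z\in\mathbb R^{l\times n}$ have i.i.d. smoothed entries whose first $2q-2$ moments are standard Gaussian, where $q\ge2$. Let $O$ be an independent Haar orthogonal matrix. For $n\le cl$,*
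$$\operatorname{KL}\big(\mathcal L(OZ)\,\|\,\mathcal N(0,I_{ln})\big)\le C\,n\,l^{2-q}.$$

The case $q=2$ covers every smoothed source. Without the rotation the divergence has order $nl$, so the rotation removes a factor $l$.

*Proof sketch.* We replace the rows of $Z$ by Gaussian rows one at a time. Since $n<l$, the direction of the replaced row stays hidden in $l-n$ dimensions even if the other rows and their rotated contribution are revealed. Each step is then a comparison of two weak rank-one spikes, and it costs $C\sqrt{n/l^q}$ in Hellinger distance. A Poincaré inequality converts these costs into Wasserstein distances, which we add up. Gaussian smoothing converts the total into relative entropy. The full proof is in Appendix A.

**Theorem 9 (Linearly many samples are necessary).** *Fix a smoothed source law and let $l/d\to\tilde\gamma\in(1,\infty)$. There are $L$ and $c>0$ such that, for $n\le cd$, every estimator satisfies*
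$$\liminf_{d\to\infty}\ \sup\ \mathbb P\big(|\hat\zeta-\zeta|\ge\tfrac12\big)\ge\tfrac13 .$$
*The supremum is over models in Assumption 3 with this source law, this $l$, and $\Sigma=I_d$. If the skewness and excess kurtosis of the source vanish, $\frac13$ can be replaced by $\frac12$.*

*Proof.* Let $X_1,\dots,X_l\in\mathbb R^n$ be the rows of $OZ$, and put
$$\Delta_i=\mathbb E\operatorname{KL}\big(\mathcal L(X_i\mid X_1,\dots,X_{i-1})\,\|\,\mathcal N(0,I_n)\big).$$
By the chain rule, $\sum_i\Delta_i$ is the divergence in Theorem 8. Dropping $X_1$ from the conditioning cannot increase $\Delta_{i+1}$, by convexity. Since the rows are exchangeable, this gives $\Delta_i\le\Delta_{i+1}$. Hence
$$\Delta_{d+1}\le Cnl^{2-q}/(l-d)\le Cn/d^{q-1}.$$

Let $M$ consist of the first $d$ rows of $O$, so that the feature matrix is $X=MZ$. Independently, let $b\sim\mathcal N(0,I_d/d)$ and $R^2\sim\chi^2_{l-d}/d$. We compare two priors.

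- *Purely confounded:* $\beta=0$, $\sigma_\alpha=1$ and $\sigma=0$, so $\zeta=1$. Given $M$, the vector $M\alpha$, the length of $\alpha^\perp$ and its direction are independent, and the direction is uniform in $\ker M$. The data therefore have the law of $(X,\,X^Tb+RX_{d+1})$.
- *Unconfounded:* $\beta=b$, $\sigma_\alpha=0$ and $\sigma=R$, so $\zeta=0$. The data have the law of $(X,\,X^Tb+Rg)$ with an independent $g\sim\mathcal N(0,I_n)$.

By data processing and Pinsker's inequality, the total variation distance between these laws is at most $\sqrt{\Delta_{d+1}/2}$. It is at most $1/3$ for small $c$, and it tends to zero if $q=3$. Under one of the priors, the test $1\{\hat\zeta\ge1/2\}$ thus errs with probability at least $1/3$, or $1/2-o(1)$ if $q=3$. By Lemma 17, both priors satisfy Assumption 3 for a fixed $L$ with probability tending to one. ∎

## 5 A consistent estimator for confounding strength

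We now estimate the quantities in (2). With $n=Cd$ samples, our estimates of the columns of $M$ have errors that do not vanish. Section 5.1 shows that a small constant error already determines $l$ exactly. Section 5.2 trades this error for nearly unbiased noise, which averages out in the estimate of $\nu$. Throughout, $\delta=\sqrt{\log d/n}$.

### 5.1 Counting the confounders

Put $e_j=m_j/\|m_j\|$. By (A2) and Lemma 5, we can write $T_{2p}=\sum_j\lambda_{p,j}e_j^{\otimes2p}$ for $4\le p\le p_0$, where for a constant $K=K(L)\ge 1$,
$$\sum_je_je_j^T\preceq KI,\qquad \Big\|\sum_jb_je_je_j^T\Big\|_F^2\ge\frac{\|b\|^2}K\ \text{ for all }b,\qquad \frac1K\le\max_p|\lambda_{p,j}|\le K\ \text{ for all }j. \tag{3}$$
Call a system of unit vectors and weights, of any length, *regular* if it satisfies (3).

**Proposition 10 (Dimension-free stability).** *Suppose that the tensors of two regular systems satisfy $\|T_{2p}-T'_{2p}\|_{\rm inj}\le\rho^3$ for $4\le p\le p_0$, where $0<\rho\le c$. Then the systems have the same length. After a permutation and sign changes, $\max_j\|e_j-e'_j\|\le C\rho$.*

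The proof is in Appendix B.1. The injective norm is useful because it can be estimated from linearly many samples. Let $\mathcal F$ consist of the $2p$-fold tensor products of points in a $\frac12$-net of the unit sphere. Then $\log|\mathcal F|\le Cd$ and $\|T\|_{\rm inj}\le4^p\max_{\Theta\in\mathcal F}|\langle\Theta,T\rangle|$. We estimate these inner products by Lemma 6(2) and select any regular system that fits all estimates within their error bounds. The true system is such a fit with probability $1-O(1/d)$.

Consequently, for every $\eta>0$, a sample of size $C(\eta,L)\,d$ yields with probability $1-O(1/d)$ a regular system $\hat e_1,\dots,\hat e_{\hat l}$ such that
$$\hat l=l,\qquad \max_j\|\hat e_j-e_j\|\le\eta, \tag{4}$$
after relabeling the sources and changing signs. This is the linear sample bound for overcomplete ICA.

### 5.2 Nearly unbiased estimates of loadings

**Proposition 11 (Decoding the loadings).** *From $n\ge Cd$ feature vectors one can compute $\hat l$, weights $\hat w\in[0,C]^{\hat l}$ and a decoding rule with the following properties. With probability tending to one, $\hat l=l$, and after relabeling the sources there are a matrix $S$ and a diagonal matrix $S_0=\operatorname{diag}(s_j)$ such that $c\le|s_j|\le C$, $\|S-S_0\|\le C\delta$, and:*

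1. *For every variable $r=z^Ta+\varepsilon$, the rule maps $n'\ge C$ fresh samples of $(x,r)$ to a vector $\hat a\in\mathbb R^l$ with mean $S^Ta$ and covariance at most $C\operatorname{Var}(r)I/n'$.*
2. *$\sum_j(\hat w_js_j^2-1)^2=O_P(l\delta^2)$.*

*Proof sketch.* Matrices dual to $\hat e_j\hat e_j^T$ nearly isolate the individual sources in a cumulant tensor. The remaining interference is described by an $l\times l$ matrix whose entries can be estimated within $C\delta$. These entries occur to the third power or higher, which turns entrywise accuracy into accuracy in operator norm. Inverting the interference gives the decoding rule. The unknown scales $s_j^2$ are then found by matching the covariance. The full proof is in Appendix B.2.

**Definition 12 (Estimator for confounding strength).** Split the sample into five equal batches.

- From the first, compute $\hat\tau=\frac1d\operatorname{Tr}Q$ and the objects of Proposition 11.
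- From the second and third, compute least squares estimators $\hat\beta_1$ and $\hat\beta_2$.
- On the fourth and fifth, decode the residuals $r_t=y-x^T\hat\beta_t$ for $t=1$ and $t=2$ respectively, obtaining $\hat a_1$ and $\hat a_2$.

Set
$$\hat\nu=\sum_j\hat w_j\hat a_{1j}\hat a_{2j},\qquad \hat\zeta=\frac{\hat\tau}{\langle\hat\beta_1,\hat\beta_2\rangle}\cdot\frac{d\,\hat\nu}{\hat l-d}. \tag{5}$$
If any step is undefined, set $\hat\zeta=0$.

**Theorem 13 (Linearly many samples are sufficient).** *There is a constant $C=C(L)$ such that, under Assumption 3 and for $n\ge Cd$,*
$$\mathbb P(\hat l=l)\to1,\qquad \hat\nu-\nu=O_P\Big(\sqrt{\tfrac{\log d}n}\Big),\qquad \hat\zeta-\zeta=O_P\Big(\tfrac1{\sqrt d}+\sqrt{\tfrac{\log d}n}\Big).$$

*Proof.* The first claim is part of Proposition 11. We work on its event, on $\|\alpha\|\le C$, and on the events of Lemma 7. Put $h_t=\hat\beta_t-\tilde\beta$. By Lemma 1, $r_t=z^Ta_t+\varepsilon$ with $a_t=\alpha^\perp-M^Th_t$.

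Given $\alpha$, the vectors $h_1,h_2$ are independent, and on their events their second moment matrices are at most $CI/n$. Therefore $\|a_t\|=O_P(1)$. Since $M\alpha^\perp=0$,
$$\langle a_1,a_2\rangle=\nu+h_1^T\Sigma h_2=\nu+O_P(\sqrt d/n).$$
On the same events, the conditional expectation of $\sum_ja_{1j}^2a_{2j}^2$ is at most $\sum_j(2(\alpha_j^\perp)^2+C/n)^2$. Each $\alpha_j^\perp$ is Gaussian with variance at most $L^2/d$, so
$$\sum_ja_{1j}^2a_{2j}^2=O_P(1/d). \tag{6}$$

Now condition also on the first three batches. By Proposition 11(1), the variance of $\hat\nu$ is $O_P(1/n+l/n^2)=O_P(1/n)$. Its mean is
$$a_1^TS\operatorname{diag}(\hat w)S^Ta_2=\langle a_1,a_2\rangle+\sum_j(\hat w_js_j^2-1)a_{1j}a_{2j}+O_P(\delta).$$
The sum is $O_P(\delta)$ by the Cauchy–Schwarz inequality, Proposition 11(2) and (6). This proves the second claim.

Finally, Lemma 7 gives $\hat\tau=\tau+O_P(n^{-1/2})$ and $\langle\hat\beta_1,\hat\beta_2\rangle=\|\tilde\beta\|^2+O_P((1+\|\tilde\beta\|)n^{-1/2})$. Comparing (5) with Corollary 4 proves the third claim. ∎

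The term $d^{-1/2}$ cannot be removed. Take $\Sigma=I$, $\sigma_\alpha=1$ and $\beta\sim\mathcal N(0,I_d/d)$. The observational distribution depends on $(\alpha,\beta)$ only through $(\tilde\beta,\alpha^\perp)$, which is independent of $M\alpha-\beta$. Conditionally on this pair,
$$\sqrt d\,\big(\zeta-\tfrac12\big)=\frac{\sqrt d\,\langle\tilde\beta,M\alpha-\beta\rangle}{2(\|\beta\|^2+\|M\alpha\|^2)}$$
is asymptotically $\mathcal N(0,1/4)$. Thus Theorem 13 is rate-optimal for $n\ge d\log d$, and optimal up to $\sqrt{\log d}$ for all $n\ge Cd$.

### 5.3 A polynomial-time estimator

If the sources have a common kurtosis and evenly spread loadings, three scalar statistics replace the search. Keep the five batches and the matrix $Q$ from the first. Let $\hat T$ and $\hat T'$ be the estimators of $T_4$ from Lemma 6(1) on the last two batches, and set
$$\hat u_1=\hat T(Q,Q),\qquad \hat u_2=\langle\hat T,Q^{\otimes4}\hat T'\rangle .$$
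On the fourth batch, also estimate the joint cumulants $\kappa(x_i,x_j,r_1,r_1)$ by Lemma 6(1), and let $\hat u_3$ be their sum with weights $Q_{ij}$. This statistic measures how the squared residual varies with the leverage of a data point.

**Theorem 14 (Consistency in polynomial time).** *In addition to Assumption 3, suppose that all sources have the same unknown fourth cumulant $\kappa$ with $|\kappa|\ge1/L$. Suppose also that all entries of $\Pi-\frac dlI$ are at most $\mu$ in absolute value. Use $\hat l=\hat u_1^2/\hat u_2$ and $\hat\nu=d\hat u_3/\hat u_1$ in (5). If $n/d\to\infty$ and $\mu\to0$, then*
$$\hat\zeta-\zeta=O_P\big(\sqrt{d/n}+\mu+d^{-1/2}\big).$$

The proof is in Appendix C. A uniformly random row space has $\mu=O(\sqrt{\log d/d})$ with high probability, by concentration on the sphere. The theorem therefore covers the models used in Theorem 9 whenever $\kappa\ne0$.

## 6 Discussion

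Non-Gaussian confounders make the strength of confounding estimable for arbitrary causal effects, and they do so within the proportional regime. In the worst case, confounding cannot be reliably detected below one constant value of $n/d$. Above another, its strength can be estimated almost as accurately as from infinite data.

We have not determined these constants, and the one in Theorem 13 is not explicit. We also leave open whether a polynomial-time method can be consistent at a fixed ratio $n/d$. Theorem 14 reaches any fixed accuracy with $O(d)$ samples, but its error bound vanishes only if $n/d\to\infty$.

The remaining assumptions are substantial. The sources must be independent, and their effect $\alpha$ on the target must be isotropic. Once $\beta$ is unrestricted, the data carry no direct information about $\Pi\alpha$, so some assumption that links it to $\alpha^\perp$ is unavoidable.

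## A Proof of Theorem 8

Write $\mathrm H(P,P')=\|\sqrt p-\sqrt{p'}\|_2$ for the Hellinger distance between laws with densities $p,p'$. A law has Poincaré constant $C_P$ if $\operatorname{Var}F\le C_P\mathbb E\|\nabla F\|^2$ for all smooth $F$. We first prove two lemmas.

**Lemma 15 (From Hellinger to Wasserstein distance).** *Let $P,P'$ have positive densities and Poincaré constant $C_P$. If $h=\mathrm H(P,P')\le1/2$, then $W_2(P,P')\le8\sqrt{C_P}\,h$.*

*Proof.* For smooth compactly supported $F$, put $\Delta=|\int F\,d(P'-P)|$. Center $F$ under $P$ and factor $p'-p=(\sqrt{p'}-\sqrt p)(\sqrt{p'}+\sqrt p)$. The Cauchy–Schwarz inequality gives
$$\Delta\le h\big(\sqrt{\operatorname{Var}_PF}+\sqrt{\operatorname{Var}_{P'}F}+\Delta\big).$$
Hence $\Delta\le h\sqrt{8C_P}\,\|\nabla F\|_{L^2(P+P')}$. By Riesz representation, there is a vector field $v$ with $\|v\|_{L^2(P+P')}\le h\sqrt{8C_P}$ and $\int F\,d(P'-P)=\int\nabla F\cdot v\,d(P+P')$.

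The densities $p_t=(1-t)p+tp'$ therefore solve the continuity equation with velocity $v_t=v(p+p')/p_t$. Such a curve satisfies $W_2(P,P')\le\int_0^1\|v_t\|_{L^2(p_t)}dt$ (Ambrosio et al., 2008, Theorem 8.3.1). It remains to integrate the bound $\|v_t\|_{L^2(p_t)}\le h\sqrt{8C_P/\min(t,1-t)}$. ∎

**Lemma 16 (Replacing one spike).** *Let $n\le cl$. Let $u$ be uniform on the unit sphere of $\mathbb R^{l-n}$, and let $W\in\mathbb R^{(l-n)\times n}$ be standard Gaussian. Consider the two laws of $uv^T+\sqrt s\,W$ in which the independent vector $v\in\mathbb R^n$ has i.i.d. entries distributed as $\xi$ or as $\mathcal N(0,1-2s)$. Their squared Hellinger distance is at most $Cn/l^q$.*

*Proof.* Put $a=s^{-1/2}$, $b=\sqrt6\,a$ and $\epsilon=1/(128b^6)$. Replace $v$ by $\bar v=v\,1\{\|v\|^2\le\epsilon l\}$. If $c$ is small, this changes $v$ with probability $O(e^{-c'l})$ under either law, which is negligible. Let $f_t$ and $g_t$ be the two densities of $tu\bar v^T+W$ relative to the standard Gaussian measure. All $L^p$ norms refer to that measure.

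The Ornstein–Uhlenbeck operator $U$ with correlation $\varrho=1/\sqrt6$ maps $f_b$ to $f_a$ and $g_b$ to $g_a$. Hypercontractivity gives $\|UF\|_4\le\|F\|_2$ for $\varrho^2\le1/3$ (Nelson, 1973). Reverse hypercontractivity gives $\|UF\|_{-2}\ge\|F\|_{1/2}$ for $F>0$ and $\varrho^2\le1/6$ (Borell, 1982). Hölder's inequality and $\|g_b\|_1=1$ give $\|g_b\|_{1/2}\ge\|g_b\|_2^{-2}$. Therefore
$$\|\sqrt{f_a}-\sqrt{g_a}\|_2^2\le\|f_a-g_a\|_4^2\,\|1/g_a\|_2\le\|f_b-g_b\|_2^2\,\|g_b\|_2^2. \tag{7}$$

Each of the three inner products among $f_b$ and $g_b$ has the form $\mathbb E\exp(\theta\langle\bar v,\bar v'\rangle)$. Here $\theta=b^2\langle u,u'\rangle$, the vectors $u,u',v,v'$ are independent, and $v,v'$ have the respective laws. The variable $\theta$ is symmetric, and $\mathbb P(|\theta|>t)\le2e^{-lt^2/(4b^4)}$ since $l-n\ge l/2$. For any fixed $C'$ and $r$, and for $c$ small enough, it follows that
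$$\mathbb E\,\theta^{2r}e^{C'n\theta^2}\le Cl^{-r}. \tag{8}$$

The event $|\theta|>1/4$ contributes at most $2e^{b^2\epsilon l-l/(64b^4)}$ to an inner product, which is exponentially small. For $|t|\le1/2$, the function $\phi(t)=\mathbb Ee^{tv_1v_1'}$ is analytic and satisfies $|\log\phi(t)|\le Ct^2$. By the Cauchy–Schwarz inequality and (8), removing the truncation on $|\theta|\le1/4$ also costs an exponentially small amount. Each inner product thus equals
$$\mathbb E\big[\phi(\theta)^n1\{|\theta|\le\tfrac14\}\big]+O(e^{-c'l}).$$

Let $\phi_0$ be the even function obtained when $v$ and $v'$ are both Gaussian. Adding an independent Gaussian does not change cumulants of order three or more. The first $2q-2$ moments of $\xi$ therefore agree with those of $\mathcal N(0,1-2s)$. Hence $\log\phi(t)-\log\phi_0(t)=\gamma t^{2q-1}+O(t^{2q})$ for a constant $\gamma$, and
$$\phi(t)^n=\phi_0(t)^n(1+n\gamma t^{2q-1})+O\big((nt^{2q}+n^2t^{4q-2})e^{Cnt^2}\big).$$
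The odd term has expectation zero at $t=\theta$. By (8), the remainder has expectation $O(n/l^q+n^2/l^{2q-1})=O(n/l^q)$. All three inner products are therefore within $O(n/l^q)$ of the same bounded number. Substituting into (7) proves the lemma. ∎

*Proof of Theorem 8.* Since $n<l$, the law of $OZ$ is unchanged if $O$ is Haar on $SO(l)$, and we assume this. Let $\Xi_j\in\mathbb R^{l\times n}$ have independent entries, distributed as $\xi$ in the first $j$ rows and as $\mathcal N(0,1-2s)$ in the others. With a standard Gaussian matrix $W$, put $Z_j=\Xi_j+\sqrt s\,W$ and
$$P_j=\mathcal L(OZ_j)=\mathcal L(O\Xi_j+\sqrt s\,W).$$

*The laws $P_j$ have bounded Poincaré constants.* A Gaussian convolution of a compactly supported law has a finite Poincaré constant (Bardet et al., 2018). By tensorization, $\mathbb E\operatorname{Var}(F(OZ_j)\mid O)\le C\,\mathbb E\|\nabla F\|_F^2$. Haar measure on $SO(l)$ has Poincaré constant $C/l$ in the Frobenius metric (Meckes, 2019, Chapter 5). The gradient of $O\mapsto\mathbb E[F(OZ_j)\mid O]$ has squared norm at most
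$$\mathbb E\big[\|\nabla F\|_F^2\mid O\big]\;\mathbb E\|Z_j\|^2,$$
and $\mathbb E\|Z_j\|^2\le Cl$ for independent sub-Gaussian entries (Vershynin, 2018, Theorem 4.4.5). The claim follows from the law of total variance.

*Consecutive laws are close.* Let $\Xi^-$ be $\Xi_j$ with row $j$ set to zero. Choose an $n$-dimensional subspace $\mathcal V$ that contains its columns and is orthogonal to the $j$th coordinate axis. Condition on $\Xi^-$ and on the restriction of $O$ to $\mathcal V$. The $j$th column $u$ of $O$ is then uniform on the unit sphere of $(O\mathcal V)^\perp$.

Under both $P_j$ and $P_{j-1}$, the observation is $O\Xi^-+uv^T+\sqrt s\,W$, where $v$ is row $j$. Its component in $O\mathcal V$ is independent of the rest and has the same law in both cases. Its component in $(O\mathcal V)^\perp$ is the model of Lemma 16. Joint convexity of $\mathrm H^2$ gives $\mathrm H^2(P_j,P_{j-1})\le Cn/l^q$. For small $c$, this is at most $1/4$.

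*Conclusion.* Lemma 15 and the triangle inequality give $W_2^2(P_l,P_0)\le Cnl^{2-q}$. Adding independent Gaussian noise of variance $s$ to all entries turns $P_l$ into $\mathcal L(OZ)$ and $P_0$ into $\mathcal N(0,I_{ln})$. By joint convexity of relative entropy under an optimal coupling, the divergence between these laws is at most $W_2^2(P_l,P_0)/(2s)$. ∎

The proof of Theorem 9 also used the following fact.

**Lemma 17 (Random mixing matrices).** *Let $l/d\to\tilde\gamma\in(1,\infty)$, and let $M$ consist of $d$ rows of a Haar orthogonal $l\times l$ matrix. Then (A2) holds for some $L=L(\tilde\gamma)$ with probability tending to one.*

*Proof.* Write $M=(GG^T)^{-1/2}G$ with a standard Gaussian matrix $G$. The vectors $v_j=(G_{aj}G_{a'j})_{a<a'}$ are independent, centered and isotropic, and
$$\Big\|\sum_jb_jm_jm_j^T\Big\|_F\ge\|G\|^{-2}\Big\|\sum_jb_jv_j\Big\|.$$
With probability tending to one, $\|G\|^2\le Cd$ and $\min_j\|v_j\|^2\ge d^2/4$. Let $E$ be the off-diagonal part of the Gram matrix of the $v_j$. In $\mathbb E\operatorname{Tr}E^4$, each term with four distinct indices equals $\binom d2$. There are $O(l^3)$ other terms, each at most $\mathbb E\langle v_1,v_2\rangle^4\le Cd^4$ by Hölder's inequality and Gaussian hypercontractivity. Hence $\|E\|=O_P(d^{7/4})$. The Gram matrix is therefore at least $d^2I/5$ with probability tending to one. ∎

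## B Proofs of Propositions 10 and 11

For a regular system, put $E_j=e_je_j^T$ and let $\Gamma=(\langle E_i,E_j\rangle)_{ij}$, so that $\Gamma\succeq I/K$. The *dual matrices* $D_j=\sum_i(\Gamma^{-1})_{ji}E_i$ are symmetric and have Gram matrix $\Gamma^{-1}$. By (3), for all vectors $b$ and $u$,
$$\langle D_j,E_i\rangle=1_{i=j},\qquad \Big\|\sum_jb_jD_j\Big\|_F^2\le K\|b\|^2,\qquad \sum_j\|D_ju\|^2\le K^2\sum_i\|E_iu\|^2\le K^3\|u\|^2. \tag{9}$$

### B.1 Proof of Proposition 10

Obtain $\bar D_j$ from $D_j$ by deleting the eigenvalues of modulus at most $\rho$. Then
$$\|\bar D_j\|\le\sqrt K,\qquad \|\bar D_j\|_*\le K/\rho,\qquad |\langle\bar D_j,E_i\rangle-1_{i=j}|\le\rho.$$
Define $E_i'$ and $\bar D_i'$ likewise for the second system.

Fix $j$ and choose $p$ with $|\lambda_{p,j}|\ge1/K$. Let $u$ be a unit vector, and let $H$ satisfy $\|H\|\le\sqrt K$ and $\|H\|_*\le K/\rho$. Evaluate both tensors of order $2p$ at
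$$(\bar D_j,\ H,\ E_j,\dots,E_j,\ e_ju^T).$$
The two values differ by at most $\rho^3$ times the product of the nuclear norms of the arguments, which is $O(\rho)$. Moreover, $\sum_i|\langle e_j,e_i\rangle\langle u,e_i\rangle|\le K$. Replacing $\langle\bar D_j,E_i\rangle$ by $1_{i=j}$ in the first value therefore costs $O(\rho)$. We obtain
$$\lambda_{p,j}\langle H,E_j\rangle\langle u,e_j\rangle=\sum_i\gamma_i\langle H,E_i'\rangle\langle u,e_i'\rangle+O(\rho),\qquad \gamma_i=\lambda'_{p,i}\langle\bar D_j,E_i'\rangle\langle e_j,e_i'\rangle^{2p-5}.$$

First take $H=E_j$ and $u=e_j$. For small $\rho$, this gives $|\sum_i\gamma_i\langle e_j,e'_i\rangle^3|\ge1/(2K)$. Hence some index $i$ has $|\gamma_i|\ge1/(2K^2)$.

Next take $H=\bar D_i'$ for this index, and any unit vector $u\perp e_j$. The left side vanishes. The same replacement in the second system turns the right side into $\gamma_i\langle u,e_i'\rangle+O(\rho)$. Thus $\langle u,e_i'\rangle=O(\rho)$ for all such $u$, so $e_i'$ is within $C\rho$ of $\pm e_j$.

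By (3), distinct matrices $E_j$ have Frobenius distance at least $\sqrt{2/K}$. For small $\rho$, the map $j\mapsto i$ is therefore injective. Exchanging the two systems shows that they have equal length, so the map is a bijection. ∎

### B.2 Proof of Proposition 11

Split the sample into four equal parts. Use the first to obtain (4), and condition on that event. The constants below do not depend on $\eta$, which we finally fix as a sufficiently small constant.

From now on, $D_j$ denotes the dual matrices of the *estimated* system. The map $\mathcal D(H)=(\langle D_j,H\rangle)_j$ satisfies $\|\mathcal D(H)\|\le\sqrt K\|H\|_F$ by (9). Rescale the true directions by
$$f_j=e_j/\sqrt{e_j^TD_je_j}=t_jm_j .$$
Since $e_j^TD_je_j=1+O(\eta)$, we have $\|f_j-\hat e_j\|\le C\eta$ and $c\le|t_j|\le C$. Redefine the weights so that $T_{2p}=\sum_j\lambda_{p,j}f_j^{\otimes2p}$, and set $A_{ji}=f_i^TD_jf_i$. For $b\in\mathbb R^l$,
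$$(A-I)b=\mathcal D\Big(\sum_ib_i(f_i-\hat e_i)f_i^T+\sum_ib_i\hat e_i(f_i-\hat e_i)^T\Big).$$
The matrices with columns $f_i$ and $\hat e_i$ have bounded operator norm. The matrix with columns $b_i(f_i-\hat e_i)$ has Frobenius norm at most $C\eta\|b\|$. Consequently,
$$A_{jj}=1,\qquad \|A-I\|\le C\eta,\qquad \frac1{2K}\le\max_p|\lambda_{p,j}|\le2K. \tag{10}$$

**Step 1: Estimating the interference.** For all $i,j,p$,
$$T_{2p}(D_j,\dots,D_j,D_i)=\lambda_{p,j}A_{ij}+\sum_{k\ne j}\lambda_{p,k}A_{jk}^{p-1}A_{ik}. \tag{11}$$
By Lemma 6(2), the second part of the sample estimates these $O(d^2)$ numbers within $C\delta$, with probability $1-O(1/d)$. Condition on this event. Choose any pair $(\hat A,\hat\lambda)$ that satisfies (10) and fits the estimates through (11) within that tolerance. The true pair is feasible.

Let $\Delta$ be the largest entrywise difference between $(\hat A,\hat\lambda)$ and $(A,\lambda)$. Since $p\ge4$, the $k$th summand of (11) differs between the two pairs by at most $C\Delta(A_{jk}^2+\hat A_{jk}^2)$. By (10), the off-diagonal squares in any row or column of $A$ or $\hat A$ sum to at most $C\eta^2$. Hence
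$$|\hat\lambda_{p,j}\hat A_{ij}-\lambda_{p,j}A_{ij}|\le C\delta+C\eta^2\Delta .$$
Taking $i=j$ bounds the errors of all weights. Choosing $p$ with $|\lambda_{p,j}|\ge1/(2K)$ then bounds the error of $A_{ij}$. Thus $\Delta\le C\delta+C\eta^2\Delta$, and so $\Delta\le C\delta$ for small $\eta$.

Let $p_j$ maximize $|\hat\lambda_{p,j}|$. Define $B_{jk}=\lambda_{p_j,k}A_{jk}^{p_j-1}$, and define $\hat B$ in the same way from $(\hat A,\hat\lambda)$. Then $|\hat B_{jk}-B_{jk}|\le C\delta(A_{jk}^2+\hat A_{jk}^2)$. The diagonal entries of $\hat B$ have modulus at least $1/(2K)$, and its absolute off-diagonal row and column sums are at most $C\eta^2$. The operator norm is bounded by the largest absolute row or column sum, so
$$\|\hat B^{-1}\|\le C,\qquad \|\hat B^{-1}B-I\|\le C\delta. \tag{12}$$

**Step 2: The decoding rule.** Given $n'$ fresh samples of $(x,r)$, let $\hat T_{2p}$ be their cumulant estimators from Lemma 6(1). Pad $D_j$ and $\hat e_j$ with zeros in the last coordinate. Contracting all but two indices gives matrices
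$$Y_j=\hat T_{2p_j}(D_j,\dots,D_j,\cdot\,)\in\mathbb R^{(d+1)\times(d+1)}.$$
Let $\hat V\in\mathbb R^{(d+1)\times l}$ have columns $\hat V_i=\sum_j(\hat B^{-1})_{ij}Y_j\hat e_i$. Its last row defines $\hat a^T$ and is linear in $r$. Its first $d$ rows, denoted by $\hat N$, depend only on the features.

Write $\bar m_k=(m_k,a_k)$. The Gaussian noise does not contribute to these cumulants, so $\mathbb EY_j=\sum_kB_{jk}t_k^2\bar m_k\bar m_k^T$. It follows that
$$\mathbb E\hat N=MS,\qquad \mathbb E\hat a=S^Ta,\qquad\text{where}\quad S_{ki}=(\hat B^{-1}B)_{ik}\langle t_kf_k,\hat e_i\rangle .$$
Put $s_j=t_j\langle f_j,\hat e_j\rangle$. By Schur's inequality, entrywise multiplication by $(\langle u_k,u'_i\rangle)_{ki}$ increases the operator norm by at most the factor $\max_k\|u_k\|\max_i\|u'_i\|$. Thus (12) gives $\|S-S_0\|\le C\delta$.

For the variance, we may rescale so that $\operatorname{Var}r=1$. For a matrix $H$ with columns $h_i$, we have $\langle H,\hat V\rangle=\sum_p\langle\Theta_p,\hat T_{2p}\rangle$, where
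$$\Theta_p=\sum_{j:\,p_j=p}D_j^{\otimes(p-1)}\otimes H_j,\qquad H_j=\sum_i(\hat B^{-1})_{ij}h_i\hat e_i^T .$$
Applying (9) in the first tensor factor, and then (12), gives $\|\Theta_p\|_F^2\le C\sum_j\|H_j\|_F^2\le C\|H\|_F^2$. Lemma 6(1) yields
$$\operatorname{Var}\langle H,\hat V\rangle\le C\|H\|_F^2/n'. \tag{13}$$
This proves the first property.

**Step 3: Estimating the scales.** Put $w_j=s_j^{-2}$, $N=MS$ and $N_0=MS_0$. Define linear maps on $\mathbb R^l$ by
$$Gb=\mathcal D\big(N\operatorname{diag}(b)N^T\big),\qquad G_0b=\mathcal D\big(N_0\operatorname{diag}(b)N_0^T\big).$$
Then $G_0w=\mathcal D(\Sigma)$, $G_0=A\operatorname{diag}(\langle f_j,\hat e_j\rangle^2)$ and $\|G-G_0\|\le C\delta$. For small $\eta$ and large $d$, we therefore have $\|G-I\|\le1/8$.

Compute $\hat g=\mathcal D(\hat\Sigma)$ from the third part of the sample. Since $\operatorname{Var}(x^TD_jx)\le C$,
$$\mathbb E\|\hat g-Gw\|^2\le Cl\delta^2. \tag{14}$$

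Two independent copies $\hat N,\hat N'$, each based on $n'$ samples, give an unbiased estimate $\hat Gb=\mathcal D(\hat N\operatorname{diag}(b)\hat N'^T)$. To bound its error, let $J$ be a fixed matrix with columns $J_i$. By (13) and the last inequality in (9),
$$\mathbb E\big\|\mathcal D\big((\hat N-N)\operatorname{diag}(b)J^T\big)\big\|^2\le\frac C{n'}\sum_{i,j}b_i^2\|D_jJ_i\|^2\le\frac C{n'}\sum_ib_i^2\|J_i\|^2 .$$
Apply this conditionally with $J=\hat N'$, whose columns have mean squared norm at most $C(1+d/n')$. Apply it again to $\hat N'-N$ with $J=N$, using the symmetry of the $D_j$. For every fixed $b$, this gives
$$\mathbb E\|(\hat G-G)b\|^2\le C\Big(\frac1{n'}+\frac d{n'^2}\Big)\|b\|^2. \tag{15}$$

We solve for $w$ iteratively, with fresh samples in each step. Let $t_0=\lfloor\frac14\log_2n\rfloor$. From disjoint subsets of the fourth part, compute copies $\hat G_t$ with $n'=\lfloor n2^{-t-3}\rfloor$ for $1\le t\le t_0$. Start from $w^{(t_0)}=0$ and set
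$$w^{(t-1)}=w^{(t)}+\hat g-\hat G_tw^{(t)},\qquad t=t_0,\dots,1 .$$
The errors satisfy
$$w^{(t-1)}-w=(I-G)(w^{(t)}-w)+(\hat g-Gw)-(\hat G_t-G)w^{(t)} .$$
Let $\epsilon_t^2=\mathbb E\|w^{(t)}-w\|^2$. Since $\hat G_t$ is independent of $w^{(t)}$ and $d\le n$, (14) and (15) give
$$\epsilon_{t-1}\le\tfrac18\epsilon_t+C\delta\sqrt l+C2^tn^{-1/2}(\sqrt l+\epsilon_t)\le\tfrac14\epsilon_t+C2^t\delta\sqrt l .$$
The last step uses $2^t\le n^{1/4}$. Iterating yields
$$\epsilon_0\le C4^{-t_0}\sqrt l+C\delta\sqrt l\sum_{t\ge1}2^{-t}\le C\delta\sqrt l .$$
Finally, let $\hat w$ be $w^{(0)}$ clipped coordinatewise to $[0,C]$, where $C$ bounds all $w_j$. Clipping does not increase the error, and Markov's inequality gives the second property. ∎

## C Proofs of Lemma 7 and Theorem 14

*Proof of Lemma 7.* Let $v\in\mathbb R^p$, with $p\in\{d,d+1\}$, be an isotropic linear image of independent standardized variables with bounded moments. Let $\hat\Gamma$ be its sample covariance. The linear forms of $v$ have bounded kurtosis. For $n\ge Cp$, this implies $\hat\Gamma\succeq I/2$ except with probability $2e^{-cn}$ (Oliveira, 2016, Theorem 1.1).

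Put $R=(\hat\Gamma+I/n)^{-1}$, and define $R_1$ by deleting the first sample $v_1$ from $\hat\Gamma$. Both have norm at most $n$. Together with the preceding bound, this shows that their norms have bounded moments of every fixed order. With $\vartheta=v_1^TR_1v_1/n\ge0$, the Sherman–Morrison formula reads
$$R=R_1-\frac{R_1v_1v_1^TR_1}{n(1+\vartheta)} .$$
For unit vectors $u,u'$, it gives $\mathbb E(u^T(R-R_1)u')^2\le C/n^2$. The Efron–Stein inequality then gives $\operatorname{Var}(u^TRu')\le C/n$.

Put $\bar\vartheta=\mathbb E\operatorname{Tr}R/n\le C$. Given $R_1$, the variable $\vartheta$ has mean $\operatorname{Tr}R_1/n$ and variance at most $C\|R_1\|_F^2/n^2$. Applying the two preceding bounds to the diagonal entries, we obtain $\mathbb E(\vartheta-\bar\vartheta)^2\le C/n$. Taking expectations in $I=R\hat\Gamma+R/n$ yields
$$u^Tu'=\mathbb E\frac{u^TR_1v_1v_1^Tu'}{1+\vartheta}+O(1/n)=\frac{\mathbb E\,u^TRu'}{1+\bar\vartheta}+O(n^{-1/2}).$$
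Averaging over the diagonal gives $(1+\bar\vartheta)(1-p/n)=1+O(n^{-1/2})$. On the event $\hat\Gamma\succeq I/2$, we have $\|R-\hat\Gamma^{-1}\|\le4/n$. Therefore $\Omega=(1-p/n)\hat\Gamma^{-1}$ satisfies
$$\mathbb E\big[1\{\hat\Gamma\succeq I/2\}\,(u^T(\Omega-I)u')^2\big]\le C/n .$$

The choice $v=\Sigma^{-1/2}x$ proves the claims about $Q$. For $\hat\beta$, let $r=y-x^T\tilde\beta$ and $\tilde\sigma^2=\operatorname{Var}r\le C$. If $\tilde\sigma=0$, then $\hat\beta=\tilde\beta$ whenever $\hat\Sigma$ is invertible. Otherwise take $v=(\Sigma^{-1/2}x,r/\tilde\sigma)$. Block inversion gives
$$\Sigma^{1/2}(\hat\beta-\tilde\beta)=-\tilde\sigma\,\Omega_{1:d,\,p}/\Omega_{pp}.$$
By Chebyshev's inequality, $\Omega_{pp}\ge1/2$ with probability $1-O(1/n)$. Let $\mathcal G$ be the intersection of this event with the two events $\hat\Gamma\succeq I/2$. ∎

*Proof of Theorem 14.* Put $h=d/l$ and $H=M^TQM$, and work on the events of Lemma 7. The entries of $H$ are bounded, and each entry of $H-\Pi$ has mean square at most $C/n$. Given $\alpha$ and the first three batches, the means of $\hat u_1,\hat u_2,\hat u_3$ are
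$$\kappa\sum_jH_{jj}^2,\qquad \kappa^2\sum_{i,j}H_{ij}^4,\qquad \kappa\sum_jH_{jj}a_{1j}^2,$$
where $a_1$ is as in the proof of Theorem 13. We have $\|Q\|\le C$, $\|Q\|_F^2\le Cd$ and $\|T_4\|_F^2\le Cd$. By Lemma 6(1), the conditional standard deviations are $O(d/\sqrt n)$, $O(\sqrt{d/n}+d^2/n)$ and $O_P(\sqrt{d/n})$, respectively.

The off-diagonal terms of the second mean satisfy
$$\sum_{i\ne j}H_{ij}^4\le8\mu^2\sum_{i,j}\Pi_{ij}^2+C\sum_{i,j}(H_{ij}-\Pi_{ij})^2=O_P(d\mu^2+d^2/n).$$
For the third mean, $a_1$ is independent of $H$, and $\|a_1\|^2=\nu+O_P(d/n)$. With $\epsilon=\sqrt{d/n}+\mu$, we conclude that
$$\hat u_1=\kappa lh^2(1+O_P(\epsilon)),\qquad \hat u_2=\kappa^2lh^4(1+O_P(\epsilon)),\qquad \hat u_3=\kappa h\nu+O_P(\epsilon).$$
Hence $\hat l=l(1+O_P(\epsilon))$ and $\hat\nu=\nu+O_P(\epsilon)$. Since $l-d\ge d/L$ and $\epsilon\to0$, the last step in the proof of Theorem 13 applies. All statistics are contractions of tensors of order four, so they can be computed in polynomial time. ∎
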